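\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\oF}{\overline{\mathbf{F}}}
\newcommand{\oG}{\overline{\mathbf{G}}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{o_{\mathbf{P}}}
\newcommand{\Op}{O_{\mathbf{P}}}
\newcommand{\est}{\widehat{\gamma}_{1,\mathbb{K}}}

\begin{document}

\begin{center}
{\Large\textbf{An elementary proof of asymptotic normality for the kernel
tail index estimator under random right-truncation}}
\end{center}
\begin{center}
Claude\\
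Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent We give a short proof of the Gaussian representation and asymptotic
normality of the kernel estimator of \cite{BMNb}. Given the threshold, the
estimator is, up to a negligible error, an average of independent variables, so
the classical central limit theorem applies. No Gaussian approximation of a tail
process is used, and the second-order condition on the truncating distribution
is not needed. We also correct one term in the formula for the asymptotic
variance.

\section{\textbf{Introduction}}

\noindent Let $(\mathbf{X}_i,\mathbf{Y}_i)$, $i\geq1$, be independent copies, on
a probability space $(\Omega,\mathcal{A},\mathbf{P})$, of a pair of independent
random variables (rv's) $\mathbf{X}$ and $\mathbf{Y}$. Their distribution
functions (df's) $\bF$ and $\mathbf{G}$ are continuous, and the tails
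$\oF:=1-\bF$ and $\oG:=1-\mathbf{G}$ vary regularly at infinity with negative
indices $-1/\gamma_1$ and $-1/\gamma_2$. Of the first $N$ pairs, only those with
$\mathbf{X}_i\leq\mathbf{Y}_i$ are recorded. We call them $(X_i,Y_i)$,
$1\leq i\leq n$. Given $n$, they are independent copies of a pair $(X,Y)$. With
$p:=\mathbf{P}(\mathbf{X}\leq\mathbf{Y})$ and $\omega:=p/\oG$, the df $F$ of $X$
and the function $C(x):=\mathbf{P}(X\leq x\leq Y)$ satisfy
\begin{equation}\label{model}
d\bF=\omega\,dF\quad\text{and}\quad C=\bF/\omega .
\end{equation}
The functions $C$ and $\bF$ are estimated \citep{W85} by
\[
C_n(x):=\frac1n\sum_{i=1}^n\one(X_i\leq x\leq Y_i),\qquad
\bF_n(x):=\exp\Big\{-\sum_{i:X_i>x}\frac1{nC_n(X_i)}\Big\}.
\]

The estimation of $\gamma_1$ in this model began with \cite{GS}. Weighted
versions of Hill's estimator followed in \cite{WW}, with a deterministic
threshold, and in \cite{BMNa}, with a random one. \cite{BMNb} then adapted the
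kernel estimator of \cite{CDM}. Their kernels $\K$ are subject to the following
conditions:\medskip

\begin{tabular}{ll}
$[\mathbb{C}1]$ & $\K$ is right-continuous and nonincreasing on $[0,\infty)$;\\
$[\mathbb{C}2]$ & $\K$ is nonnegative and vanishes outside $[0,1)$;\\
$[\mathbb{C}3]$ & $\int_0^1\K(s)\,ds=1$;\\
$[\mathbb{C}4]$ & on $(0,1)$, $\K$ and $\K'$ are absolutely continuous and
$\K,\K',\K''$ are bounded.
\end{tabular}\medskip

\noindent A jump at $1$ is allowed, as for $\K=\one_{[0,1)}$. Let
$g(s):=\K(s)+s\K'(s)$ on $(0,1)$, extended to $[0,1]$ by continuity, and let
$X_{1:n}\leq\dots\leq X_{n:n}$ be the ordered $X_i$. With $a:=\bF_n/C_n$ and
$1\leq k<n$, the estimator is
\begin{equation}\label{estimator}
\est:=\frac{\displaystyle\sum_{i=1}^k a(X_{n-i+1:n})\,
g\bigg(\frac{\oF_n(X_{n-i+1:n})}{\oF_n(X_{n-k:n})}\bigg)
\log\frac{X_{n-i+1:n}}{X_{n-k:n}}}
{\displaystyle\sum_{i=1}^k a(X_{n-i+1:n})}.
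\end{equation}

\cite{BMNb} deduce its limit law from the main theorem of \cite{BMNa}, a weighted
Gaussian approximation of the process
$x\mapsto\oF_n(xX_{n-k:n})/\oF_n(X_{n-k:n})$. Most of the work lies in that
theorem. Its proof combines a weighted approximation of the uniform tail
empirical process, L\'evy's modulus of continuity and a long series of remainder
estimates. \cite{HNMB} take the same route for Lynden-Bell weights.

Our proof avoids this approximation. We replace the estimated weight $a$ by the
true weight $\omega$, and we condition on the threshold $X_{n-k:n}$. By
\eqref{model}, the weighted exceedances then estimate the tail of $\bF$ without
bias, and a single square-integrable envelope controls all the remainders. Both
devices have precedents. The first is used by \cite{WW} for the indicator kernel
and a deterministic threshold; this is the closest earlier argument, and
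Lemma~\ref{lemma} is a variant of their estimates. The second is the method of
\cite{Segers} for complete data, which \cite{BR} extended to censored data.

Section~\ref{sec2} states the theorem and compares it with its original
formulation. Section~\ref{sec3} contains the proof, apart from a lemma on the
weights, which is proved in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent For a df $H$, write $H^{\leftarrow}$ for its quantile function and
$\UU_H(t):=H^{\leftarrow}(1-1/t)$. The second-order condition on $\bF$ is
\begin{equation}\label{second}
\lim_{t\to\infty}\frac{\UU_{\bF}(tx)/\UU_{\bF}(t)-x^{\gamma_1}}{\A_{\bF}(t)}
=x^{\gamma_1}\frac{x^{\tau_1}-1}{\tau_1},\qquad x>0,
\end{equation}
where $\tau_1<0$, the function $\A_{\bF}$ eventually has constant sign, and
$|\A_{\bF}|$ varies regularly with index $\tau_1$. We set
\[
\gamma:=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2},\qquad
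\alpha:=\frac{\gamma}{\gamma_1},\qquad
\beta:=\frac{\gamma}{\gamma_2}=1-\alpha,\qquad
\A_0(t):=\A_{\bF}\big(1/\oF(\UU_F(t))\big),
\]
and, for $0<s\leq1$,
\begin{equation}\label{phi}
L(s):=\int_s^1\frac{\K(v)}{v}\,dv,\qquad
\varphi_{\K}(s):=\frac{s^{-\beta}}{\alpha}
\Big\{\K(s^\alpha)+\frac{\gamma_1}{\gamma_2}L(s^\alpha)\Big\}.
\end{equation}
Note that $\varphi_{\K}(1)=0$. Stieltjes integrals are taken over $(0,1]$, so they
include a possible jump at $1$.

\begin{theorem}\label{main}
Let \eqref{second} hold, let $\gamma_1<\gamma_2$, and let $\K$ satisfy
$[\mathbb{C}1]$--$[\mathbb{C}4]$. Take $k=k_n$, where the integers $k_m$ satisfy
$k_m\to\infty$, $k_m/m\to0$ and $\sqrt{k_m}\A_0(m/k_m)=O(1)$. Then
$(\Omega,\mathcal{A},\mathbf{P})$ carries standard Wiener processes $\W=\W_N$ such
that, as $N\to\infty$,
\begin{align*}
\sqrt k\,(\est-\gamma_1)
&=\frac{\gamma^2}{\gamma_1}\int_0^1s^{-1}\W(s)\,d\{s\varphi_{\K}(s)\}\\
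&\quad+\sqrt k\,\A_0(n/k)\int_0^1s^{-\tau_1}\K(s)\,ds+\op(1).
\end{align*}
If moreover $\sqrt{k_m}\A_0(m/k_m)\to\lambda$, then
$\sqrt k\,(\est-\gamma_1)\overset{\mathcal D}{\to}
\mathcal N(\mu_{\K},\sigma_{\K}^2)$, with
\[
\mu_{\K}:=\lambda\int_0^1s^{-\tau_1}\K(s)\,ds,\qquad
\sigma_{\K}^2:=(\gamma^2/\gamma_1)^2\int_0^1\varphi_{\K}^2(s)\,ds .
\]
\end{theorem}

This is Theorem 2.1 of \cite{BMNb}, without their second-order condition on
$\mathbf{G}$. The next two remarks explain the other differences from the
statement in the arXiv version of that paper. Both are unavoidable.

\begin{remark}
Differentiating $s\varphi_{\K}(s)$ shows that, for $0<s<1$,
\[
\varphi_{\K}(s)=\frac1s\int_0^st^{-\beta}\Big\{\K(t^\alpha)
-\frac{\gamma_1}{\gamma_2}\big[\K(t^\alpha)-L(t^\alpha)\big]
+t^\alpha\K'(t^\alpha)\Big\}dt .
\]
The original formula has $t^{-\gamma_2/\gamma_1}\K(t^\alpha)$ in place of the
square bracket. Its integral diverges for every admissible kernel, because
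$\gamma_2>\gamma_1$ and $\K(0+)\geq1$. This is only a slip of calculation. The
Gaussian term in the original proof is
$\int_1^\infty x^{-1}\mathbf{\Gamma}(x;\W)g(x^{-1/\gamma_1})\,dx$, where, after an
integration by parts,
\[
\mathbf{\Gamma}(x;\W)=\alpha\int_0^1s^{-\beta}
\big\{\one(s<x^{-1/\gamma})-x^{-1/\gamma_1}\big\}\,d\W(s).
\]
By \eqref{h} with $x=e^y$ and \eqref{ident} below, it is exactly the Gaussian term
of Theorem~\ref{main}. For $\K=\one_{[0,1)}$, formula \eqref{phi} gives
$\sigma_{\K}^2=\gamma^2(1+r)(1+r^2)/(1-r)^3$ with $r=\gamma_1/\gamma_2$, in
agreement with Corollary 3.1 of \cite{BMNa}.
\end{remark}

\begin{remark}
The original notation does not show that $\W$ depends on $N$. For a fixed sequence
of observations it must. Otherwise, in the second part of the theorem,
$\sqrt k(\est-\gamma_1)$ would converge in probability to a nondegenerate rv. As
it is a symmetric function of the first $N$ pairs, this would contradict the
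Hewitt--Savage zero-one law. One can have a single $\W$ by redefining the samples:
for each $N$, draw the sample from its conditional law given $\W_N=\W$.
\end{remark}

\section{\textbf{Proofs}}\label{sec3}

\noindent The letter $M$ denotes a constant that may change from line to line. We
use two standard facts on regular variation \citep[Theorem B.1.4, Proposition
B.1.9 and Theorem B.2.18]{dHF}. First, if $f>0$ varies regularly with index
$\rho$, then $f(tx)/f(t)\to x^\rho$ locally uniformly, and for each $\epsilon>0$
Potter's bounds $x^{\rho-\epsilon}/2\leq f(tx)/f(t)\leq2x^{\rho+\epsilon}$ hold for
all large $t$ and all $x\geq1$. Second, \eqref{second} implies
\begin{equation}\label{drees}
R_t(x):=\frac{\log\{\UU_{\bF}(tx)/\UU_{\bF}(t)\}-\gamma_1\log x}{\A_{\bF}(t)}
\to\frac{x^{\tau_1}-1}{\tau_1},\qquad |R_t(x)|\leq M\sqrt x,
\end{equation}
the bound again being valid for all large $t$ and all $x\geq1$.

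Put $\Psi(s):=\int_0^sg(v)\,dv$, which equals $s\K(s)$ for $s<1$. By
$[\mathbb{C}4]$, $g$ is Lipschitz on $[0,1]$, so
\begin{equation}\label{taylor}
|\Psi(t)-\Psi(s)-g(s)(t-s)|\leq M(t-s)^2,\qquad s,t\in[0,1].
\end{equation}
Since $n\to\infty$ almost surely, limits in probability or in law proved for
deterministic $n$ carry over to random $n$ by conditioning. We therefore treat $n$
as deterministic in Steps 1--4.

\medskip\noindent\textbf{Step 1. The exceedances.}
For a large level $z$, put $c_z:=\overline F(z)/\oF(z)$. As $z\to\infty$, the law
of $\mathbf{X}/z$ given $\mathbf{X}>z$ tends to a Pareto law, and
$\oG(zx)/\oG(z)\to x^{-1/\gamma_2}$ uniformly in $x\geq1$. So \eqref{model} gives
\[
c_z\,\omega(z)=\E\big[\oG(\mathbf{X})/\oG(z)\,\big|\,\mathbf{X}>z\big]
\to\int_1^\infty x^{-1/\gamma_2}\,d(-x^{-1/\gamma_1})=\alpha .
\]
Hence $\overline F\sim\alpha\,\oF\,\oG/p$ varies regularly with index $-1/\gamma$
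and, as $\gamma_1<\gamma_2$,
\begin{equation}\label{small}
\overline F(z)/c_z^2\sim(p/\alpha)\,\oF(z)/\oG(z)\to0 .
\end{equation}
For $0<s<1$ and $y\geq0$, let $x_z(s):=F^{\leftarrow}(1-s\overline F(z))>z$ and
\[
\ell_z(s):=\log\frac{x_z(s)}z,\qquad w_z(s):=c_z\,\omega(x_z(s)),\qquad
S_z(y):=\frac{\oF(ze^y)}{\oF(z)} .
\]
The identity $d\bF=\omega\,dF$ becomes
\begin{equation}\label{unbiased}
\int_0^1w_z(s)\one(\ell_z(s)>y)\,ds=S_z(y),\qquad\text{in particular}\quad
\int_0^1w_z(s)\,ds=1 .
\end{equation}
Since $\overline F(x_z(s))/\overline F(z)=s$, regular variation yields
\begin{equation}\label{limits}
\ell_z(s)\to-\gamma\log s,\qquad w_z(s)\to\alpha s^{-\beta},\qquad
S_z(y)\to e^{-y/\gamma_1}.
\end{equation}
As $\beta<1/2$, we may fix $\theta\in(\beta,1/2)$. Potter's bounds for
$\overline F$, $\omega$ and $\oF$ give, for all large $z$,
\begin{equation}\label{envelope}
w_z(s)\{1+\ell_z(s)\}\leq Ms^{-\theta},\qquad S_z(y)\leq2e^{-y/(2\gamma_1)} .
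\end{equation}

Now let $u:=X_{n-k:n}$, and let $Z_1,\dots,Z_k$ be the $X_i$ exceeding $u$, in
their order of appearance. The $\overline F(X_i)$ are independent uniform rv's, and
$\overline F(u)$ is the $(k+1)$th smallest. Consequently $n\overline F(u)/k\to1$ and
$u\to\infty$ in probability, and the ratios $T_j:=\overline F(Z_j)/\overline F(u)$
are independent, uniform on $(0,1)$ and independent of $u$. Almost surely
$Z_j=x_u(T_j)$. Write $w_j:=w_u(T_j)$ and $\ell_j:=\ell_u(T_j)$. By
\eqref{unbiased}, \eqref{envelope} and the inequalities of Chebyshev and Markov,
applied given $u$,
\begin{equation}\label{moments}
\overline w:=\frac1k\sum_{j=1}^kw_j=1+\op(1),\qquad
\frac1k\sum_{j=1}^k(w_j+w_j^2)(1+\ell_j)=\Op(1).
\end{equation}

\medskip\noindent\textbf{Step 2. Passing to the true weights.}
Let $\pi_j:=w_j/(k\overline w)$ and $\widehat S(y):=\sum_j\pi_j\one(\ell_j>y)$. We
claim that
\begin{equation}\label{oracle}
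\est=\int_0^\infty\Psi(\widehat S(y))\,dy+\op(k^{-1/2}).
\end{equation}
Put $b(x):=n\{\bF_n(x)-\bF_n(x-)\}$, and let $q$ stand for either $a$ or $b$. By
\eqref{small}, $k/(nc_u^2)=\op(1)$. So Lemma~\ref{lemma} gives, uniformly in $j$,
\[
c_u\,q(Z_j)-w_j=\Op(n^{-1/2})\,c_u^{-1}w_j^2=\op(k^{-1/2})\,w_j^2 .
\]
By \eqref{moments}, the average of the $c_uq(Z_j)$ is then
$\overline w+\op(k^{-1/2})$. Therefore, uniformly in $j$,
\[
\frac{q(Z_j)}{\sum_iq(Z_i)}=\pi_j+\op(k^{-1/2})\,\frac{w_j+w_j^2}{k}.
\]
With $q=b$, this and \eqref{moments} show that the arguments of $g$ in
\eqref{estimator} are, uniformly in $j$,
\[
\frac{\oF_n(Z_j)}{\oF_n(u)}=\frac{\sum_ib(Z_i)\one(Z_i>Z_j)}{\sum_ib(Z_i)}
=\widehat S(\ell_j)+\op(k^{-1/2}).
\]
Now take $q=a$. Since $g$ is bounded and Lipschitz, \eqref{moments} gives
\[
\est=\sum_j\pi_j\,g(\widehat S(\ell_j))\,\ell_j+\op(k^{-1/2}).
\]
On the other hand, summing over the jumps of the step function $\Psi(\widehat S)$,
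\[
\int_0^\infty\Psi(\widehat S(y))\,dy
=\sum_j\big\{\Psi(\widehat S(\ell_j)+\pi_j)-\Psi(\widehat S(\ell_j))\big\}\,\ell_j .
\]
By \eqref{taylor} and \eqref{moments}, the last two sums differ by at most
$M\sum_j\pi_j^2\ell_j=\Op(1/k)$. This proves \eqref{oracle}.

\medskip\noindent\textbf{Step 3. Linearization.}
Define
\[
\delta_z(s,y):=w_z(s)\{\one(\ell_z(s)>y)-S_z(y)\},\qquad
h_z(s):=\int_0^\infty g(S_z(y))\,\delta_z(s,y)\,dy .
\]
Then $\overline w\,\{\widehat S(y)-S_u(y)\}=k^{-1}\sum_j\delta_u(T_j,y)$. Given $u$,
the summands are independent, and they are centred by \eqref{unbiased}. Hence, when
$u$ is large, \eqref{envelope} gives
\[
\E\Big[\overline w^{\,2}\int_0^\infty(\widehat S-S_u)^2dy\,\Big|\,u\Big]
\leq\frac1k\int_0^1w_u^2(s)\Big\{\ell_u(s)+\int_0^\infty S_u\,dy\Big\}ds
\leq\frac Mk .
\]
Applying \eqref{taylor} under the integral sign, we obtain
\begin{equation}\label{linear}
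\int_0^\infty\Psi(\widehat S)\,dy=\int_0^\infty\Psi(S_u)\,dy
+\frac1{k\overline w}\sum_{j=1}^kh_u(T_j)+\Op(1/k).
\end{equation}
By \eqref{limits}, \eqref{envelope} and dominated convergence, $h_z(s)$ tends, as
$z\to\infty$, to
\begin{equation}\label{h}
\begin{split}
h(s)&:=\alpha s^{-\beta}\int_0^\infty g(e^{-y/\gamma_1})
\big\{\one(y<-\gamma\log s)-e^{-y/\gamma_1}\big\}\,dy\\
&\phantom{:}=\gamma s^{-\beta}\Big\{\int_{s^\alpha}^1\frac{g(v)}v\,dv-\K(1-)\Big\}
=\gamma s^{-\beta}\{L(s^\alpha)-\K(s^\alpha)\}.
\end{split}
\end{equation}
The convergence also holds in $L^2(0,1)$, because $|h_z(s)|\leq Ms^{-\theta}$. Each
$h_z$ has integral zero by \eqref{unbiased}, and so has $h$. Thus, given $u$, the rv
$k^{-1/2}\sum_j(h_u-h)(T_j)$ has second moment $\int_0^1(h_u-h)^2ds=\op(1)$. The
central limit theorem for independent, identically distributed rv's now gives
\begin{equation}\label{clt}
\frac1{\sqrt k\,\overline w}\sum_{j=1}^kh_u(T_j)=\Sigma+\op(1),\qquad
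\Sigma:=\frac1{\sqrt k}\sum_{j=1}^kh(T_j)\overset{\mathcal D}{\to}
\mathcal N(0,\sigma^2),
\end{equation}
where $\sigma^2:=\int_0^1h^2(s)\,ds$.

\medskip\noindent\textbf{Step 4. The bias.}
Let $t:=1/\oF(u)$. Almost surely $u=\UU_{\bF}(t)=\UU_F(1/\overline F(u))$. For
$0<v<1$, we have $S_u(y)>v$ if and only if
$y<\log\{\UU_{\bF}(t/v)/\UU_{\bF}(t)\}$. By Fubini's theorem,
\begin{align*}
\int_0^\infty\Psi(S_u)\,dy
&=\int_0^1g(v)\{-\gamma_1\log v+\A_{\bF}(t)R_t(1/v)\}\,dv\\
&=\gamma_1+\A_{\bF}(t)\Big\{\int_0^1v^{-\tau_1}\K(v)\,dv+\op(1)\Big\}.
\end{align*}
The second line uses \eqref{drees}, dominated convergence, integration by parts and
$[\mathbb{C}3]$. Since $|\A_0|$ varies regularly,
$\A_{\bF}(t)=\A_0(1/\overline F(u))=\A_0(n/k)(1+\op(1))$. Combining this with
\eqref{oracle}, \eqref{linear} and \eqref{clt}, we arrive at
\begin{equation}\label{expansion}
\sqrt k\,(\est-\gamma_1)=\Sigma+\sqrt k\,\A_0(n/k)\int_0^1s^{-\tau_1}\K(s)\,ds+\op(1).
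\end{equation}
This proves asymptotic normality. It remains to express the result in terms of
$\varphi_{\K}$ and $\W$.

\medskip\noindent\textbf{Step 5. The variance and the Wiener process.}
Set $h(1):=0$. From \eqref{h} and \eqref{phi},
\[
I(s):=\int_0^sh(v)\,dv=\gamma_1s^\alpha L(s^\alpha),\qquad
\frac{\gamma^2}{\gamma_1}\,\varphi_{\K}(s)=\frac{I(s)}s-h(s).
\]
As $I\not\equiv0$, we have $\sigma>0$. Moreover $(I/s-h)^2=h^2-(I^2/s)'$, and $I^2/s$
vanishes at $0+$ and at $1$. Hence $\sigma_{\K}^2=\sigma^2$. Also
$d(I-sh)=-s\,dh$. For any Wiener process $\W$, the product $h\W$ vanishes at $0+$ and
at $1$, so integration by parts gives
\begin{equation}\label{ident}
\frac{\gamma^2}{\gamma_1}\int_0^1s^{-1}\W(s)\,d\{s\varphi_{\K}(s)\}
=-\int_0^1\W\,dh=\int_0^1h\,d\W .
\end{equation}

We return to random $n$ and finish with a standard quantile coupling. Put
$\Sigma:=0$ on the event, of vanishing probability, where $1\leq k<n$ fails. The
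unused rv's $\mathbf{X}_{N+1}$ and $\mathbf{Y}_{N+1}$ have continuous laws, so they
can be transformed into a uniform rv $\vartheta$ and a Wiener process $B$,
independent of each other and of the sample. Let $J_N$ be the df of $\Sigma$ and
$\Phi$ the standard normal df. The rv
\[
\zeta_N:=\Phi^{-1}\big((1-\vartheta)J_N(\Sigma-)+\vartheta J_N(\Sigma)\big)
\]
is standard normal. By \eqref{clt}, $J_N\to\Phi(\cdot/\sigma)$ uniformly, so
$\Sigma=\sigma\zeta_N+\op(1)$. The standard normal rv
$\zeta:=\sigma^{-1}\int_0^1h\,dB$ is uncorrelated with, hence independent of, the
process $B(s)-\zeta I(s\wedge1)/\sigma$. Replacing $\zeta$ by $\zeta_N$ therefore
preserves the law of $B$:
\[
\W_N(s):=B(s)+(\zeta_N-\zeta)\,I(s\wedge1)/\sigma,\qquad s\geq0,
\]
is a Wiener process. It satisfies $\int_0^1h\,d\W_N=\sigma\zeta_N=\Sigma+\op(1)$.
Together with \eqref{expansion} and \eqref{ident}, this proves Theorem~\ref{main}.
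\qed

\section{\textbf{Appendix}}

\begin{lemma}\label{lemma}
Let $\gamma_1<\gamma_2$ and choose $x_0$ with $\bF(x_0)=1/2$. Then, uniformly over
the $i$ with $X_i>x_0$,
\[
|a(X_i)-\omega(X_i)|+|b(X_i)-\omega(X_i)|=\Op(n^{-1/2})\,\omega^2(X_i).
\]
\end{lemma}

\begin{proof}
If $(\eta_i,V_i)$ are independent copies of a pair $(\eta,V)$ with
$\E\eta^2<\infty$, then
\begin{equation}\label{maximal}
\sup_x\Big|\frac1n\sum_{i=1}^n\eta_i\one(V_i>x)-\E[\eta\one(V>x)]\Big|
=\Op(n^{-1/2}),
\end{equation}
and likewise with $\geq$ in place of $>$. Indeed, by symmetrization
\citep[Lemma 2.3.1]{vdVW}, the expected supremum is at most
$2n^{-1}\E\sup_x|\sum_i\varepsilon_i\eta_i\one(V_i>x)|$, where the $\varepsilon_i$
are independent random signs. Condition on the pairs and sort them by decreasing
$V_i$. The sums become partial sums of independent centred rv's, and Doob's
inequality gives the bound $4(\E\eta^2/n)^{1/2}$.

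Write $\omega_i:=\omega(X_i)\geq p$. By \eqref{model} and $\gamma_1<\gamma_2$, we have
$\E\omega^2(X)=p\int d\bF/\oG<\infty$. Consequently
$n^{-1}\sum_i\omega_i^2=\Op(1)$ and $\max_i\omega_i=\op(\sqrt n)$. All the estimates
below are uniform over $X_i>x_0$ and $x\geq x_0$, a range in which $1/C\leq2\omega$.

Since $\one(X\leq x\leq Y)=\one(Y\geq x)-\one(X>x)$, \eqref{maximal} gives
$\sup|C_n-C|=\Op(n^{-1/2})$. Thus $C_n(X_i)/C(X_i)-1=\Op(n^{-1/2})\,\omega_i=\op(1)$,
and we may invert:
\begin{equation}\label{inverse}
\frac1{C_n(X_i)}=\frac1{C(X_i)}+\Op(n^{-1/2})\,\omega_i^2=\Op(1)\,\omega_i .
\end{equation}
Sum over $X_i>x$, then apply \eqref{maximal} with $V=X$ and $\eta=\one(X>x_0)/C(X)$:
\[
-\log\bF_n(x)=\frac1n\sum_{i=1}^n\frac{\one(X_i>x)}{C(X_i)}+\Op(n^{-1/2})
=\int_x^\infty\frac{dF}C+\Op(n^{-1/2}).
\]
By \eqref{model}, the integral equals $-\log\bF(x)$. So
$\bF_n(x)=\bF(x)+\Op(n^{-1/2})$. Multiplying by \eqref{inverse} and using
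$\bF/C=\omega$ and $\omega_i\leq\omega_i^2/p$ proves the assertion for $a$. Finally,
$b(X_i)=n\bF_n(X_i)\{1-e^{-1/(nC_n(X_i))}\}$, so \eqref{inverse} yields
\[
0\leq a(X_i)-b(X_i)\leq\frac1{2nC_n^2(X_i)}=\Op(n^{-1})\,\omega_i^2 .\qedhere
\]
\end{proof}

\end{document}
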